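# Sharp Constants for Deterministic Load Balancing in the $L_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

*Jobs arrive one at a time, and each must be placed at once on one of its permissible servers. The cost is the $L_p$ norm of the server loads. Awerbuch et al. showed that the best deterministic competitive ratio is $\Theta(p)$, and Caragiannis showed that it is about $p/\ln 2$ when jobs may have arbitrary loads. We determine the leading constant for every set $S$ of allowed loads. For fixed $S$ and $p\to\infty$, the best deterministic ratio is $(c(S)+o(1))p$, where $c(S)$ has an explicit formula. It equals $1$ exactly when $S$ has one element, and it is below $1/\ln 2$ whenever $\sup S/\inf S$ is finite.*

*For jobs of equal load we find the exact deterministic ratio for every $p>1$. It lies between $p$ and $\lceil p\rceil+1$, and for $p=2$ its square lies between $4.02$ and $4.022$. The formula confirms a conjecture of Bilò and Vinci. For these jobs, the greedy algorithm is an optimal deterministic algorithm for every number of servers and every symmetric norm.*

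## 1 Introduction

An instance of *online load balancing* consists of $n$ servers and a sequence of jobs. A job lists its *permissible* servers, together with the positive load it would add to each. It must be assigned before the next job is seen. The *cost* is the $L_p$ norm of the final server loads, and we assume $1<p<\infty$ throughout. The algorithm GREEDY chooses the server that increases the cost least. If a job has the same load on all its permissible servers, this is a least loaded permissible server.

The *competitive ratio* of an algorithm is the supremum, over all inputs, of its cost divided by the optimal offline cost. Unless $n$ is specified, the supremum also ranges over $n$. All our results concern deterministic algorithms.

Awerbuch, Azar, Grove, Kao, Krishnan and Vitter [2] proved that GREEDY is $O(p)$-competitive and that every deterministic algorithm has ratio $\Omega(p)$. Their leading constants are about $1.77$ and $0.53$, and their lower bound uses only jobs of load 1. Caragiannis [6] showed that the ratio of GREEDY is $1/(2^{1/p}-1)\sim p/\ln 2\approx1.44p$, and that no deterministic algorithm does better when the loads are arbitrary. Extensions to network design appear in [11], and randomized algorithms in [5, 6, 9].

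The case of equal loads has remained open even for $p=2$. Suri, Tóth and Zhou [13] bounded the squared ratio of GREEDY by $2+\sqrt5$. Caragiannis et al. [7] placed it between $4$ and $\frac23\sqrt{21}+1\approx4.055$. Bilò and Vinci [4, Section 5.2] raised the lower bound to $4.0009$, and conjectured that their family of instances is tight for this and other polynomial costs. When the load depends on the server but not on the job, the squared ratio of GREEDY is $17/3$ [7, 13].

How does the constant in $\Theta(p)$ depend on the loads that can occur? Let $S\subseteq(0,\infty)$ be nonempty. A *bundle* $B$ is a finite nonempty multiset of elements of $S$. Let $W_B$ be its sum, and define $\beta_B>0$ by

$$\sum_{w\in B}\left(e^{\beta_B w}-1\right)=1. \tag{1}$$

With the convention $\sup\emptyset=0$, put

$$r(v)=\sup_{B:\,W_B\le v}\frac1{\beta_B},\qquad h(V)=\int_0^V\frac{r(v)}{v}\,dv,\qquad c(S)=\sup_{V>0}\frac{h(V)}{V}.$$

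Our main result replaces both constants of [2] by $c(S)$.

**Theorem 1.1** *Let $R_p(S)$ be the infimum of the competitive ratios of deterministic algorithms when all loads lie in $S$. The load may depend on both the job and the server. Then*

$$R_p(S)\le(11p)^{1/p}\,c(S)\,p\quad\text{for all }p>1,\qquad\text{and}\qquad\lim_{p\to\infty}\frac{R_p(S)}p=c(S).$$

*The limit is the same if each job has one load on all its permissible servers. In that case GREEDY itself satisfies the upper bound.*

The upper bound is $c(S)p+O(\log p)$ as $p\to\infty$, uniformly in $S$. In general it is achieved by a greedy rule with a modified objective that depends on $S$.

For $S=(0,\infty)$ we have $c(S)=1/\ln2$, the leading constant of [6], which cannot be improved. The constant is strictly smaller whenever $\sup S/\inf S$ is finite. Its worst value over sets of $k$ loads is $1/\ln2-\Theta(1/k)$. Its worst value over subsets of $[1,\rho]$ is $1/\ln2-\Theta(1/\rho)$.

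For equal loads we obtain the ratio exactly. Call a sequence of integers $1=a_0\le a_1\le\cdots$ *admissible*, and write

$$q_g=\prod_{j<g}\frac{a_j}{a_j+1},\qquad \Delta_g=(g+1)^p-g^p .$$

Taking the supremum over admissible sequences and integers $t\ge1$, define

$$\gamma_p^{\,p}=\sup\ \frac{\sum_{g<t}q_{g+1}\Delta_g}{\sum_{g<t}q_{g+1}a_g^{\,p-1}}. \tag{2}$$

**Theorem 1.2** *Suppose every job has load 1 on each permissible server.*

*(a) For every $n$ and every symmetric norm, choosing a least loaded permissible server has the smallest competitive ratio of any deterministic algorithm, however ties are broken.*

*(b) In the $L_p$ norm, the supremum of this ratio over $n$ is $\gamma_p$. The optimal deterministic ratio remains $\gamma_p$ if the load may depend on the server but not on the job.*

*(c) We have $p\le\gamma_p\le\lceil p\rceil+1$ and $4.02<\gamma_2^2\le4.022$.*

Section 2 proves Theorem 1.2. Section 3 gives the lower bound of Theorem 1.1. Section 4 gives the upper bound and estimates $c(S)$.

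## 2 Jobs of Equal Load

We first show that no deterministic algorithm beats GREEDY. We then compute its ratio from a recurrence in one variable, which yields both the worst inputs and the upper bound.

### 2.1 Comparing GREEDY with Other Algorithms

A vector $X$ *majorizes* $Y$ if their sums agree and, for every $k$, the $k$ largest entries of $X$ sum to at least as much as those of $Y$. In that case $\|X\|\ge\|Y\|$ for every symmetric norm [12]. So the next theorem implies Theorem 1.2(a).

It is an analogue, for indivisible jobs, of the minimax optimality of water-filling proved by Banerjee, Deo-Campo Vuong and Kleinberg [3]. Grouping the jobs by height comes from [2].

**Theorem 2.1** *Fix a run of GREEDY on an input $\sigma$ of unit jobs, and a deterministic algorithm $A$. There is an input $\sigma'$ of unit jobs on the same servers on which the load vector of $A$ majorizes that of GREEDY on $\sigma$. Every load vector achievable offline for $\sigma$ is achievable for $\sigma'$, up to a permutation.*

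*Proof:* Let $n_g$ be the number of servers on which GREEDY ends with load at least $g$, and let $t$ be its maximum load. Exactly $n_{g+1}$ jobs were placed on a server whose load was then $g$. Every permissible server of such a job is among the $n_g$ servers of final load at least $g$.

Let $T_0$ contain all servers. In phase $g=0,\dots,t-1$ of $\sigma'$, release $n_{g+1}$ jobs with permissible set $T_g$. Then sort $T_g$ by decreasing load under $A$, and let $T_{g+1}$ consist of its first $n_{g+1}$ servers. The sets $T_g$ are nested and have sizes $n_g$. After renaming the servers, each job of $\sigma'$ therefore has all the permissible servers of a corresponding job of $\sigma$. This proves the offline claim.

Suppose that $T_g$ carries load at least $gn_g$ before phase $g$, as is true for $g=0$. Afterwards it carries at least $gn_g+n_{g+1}$. We claim that, for $n_{g+1}\le k\le n_g$, its first $k$ servers then carry at least $gk+n_{g+1}$. This is clear if each of them has load at least $g+1$. Otherwise each of the other $n_g-k$ servers has load at most $g$, and the claim follows by subtraction. The case $k=n_{g+1}$ continues the induction.

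All later jobs go to $T_{g+1}$, which lies among these $k$ servers. Their final load is thus at least

$$gk+n_{g+1}+\dots+n_t=\sum_{j=1}^t\min\{k,n_j\}.$$

This is the sum of the $k$ largest loads of GREEDY. For $k<n_t$, the required bound $kt$ holds because the average load on $T_t$ is at least $t$. Finally, the two inputs have equally many jobs. □

### 2.2 The Worst Inputs

The following inputs are those of Bilò and Vinci [4].

**Lemma 2.1** *Every deterministic algorithm has ratio at least $\gamma_p$ on unit jobs.*

*Proof:* Fix an admissible sequence and $t$, and choose $n$ so that $n_g=q_gn$ is an integer for all $g\le t$. In phase $g<t$, release $n_{g+1}$ jobs with permissible servers $1,\dots,n_g$. If ties go to the smallest index, GREEDY gives one job to each of servers $1,\dots,n_{g+1}$. The $p$th power of its cost is $n\sum_{g<t}q_{g+1}\Delta_g$.

Since $n_{g+1}=a_g(n_g-n_{g+1})$, an offline assignment can put $a_g$ jobs of phase $g$ on each of servers $n_{g+1}+1,\dots,n_g$. The $p$th power of its cost is $n\sum_{g<t}q_{g+1}a_g^{p-1}$. Theorem 2.1 transfers the bound to all deterministic algorithms. □

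### 2.3 Pricing the Jobs

We state the next lemma for arbitrary loads, since Section 4 also needs it. Suppose the loads on server $i$ come from a set $S_i$. Give server $i$ a convex function $\Lambda_i$ on $[0,\infty)$ with $\Lambda_i(0)=0$. When its load is $x$, its *price* for a job of load $w$ is $\Lambda_i(x+w)-\Lambda_i(x)$. The algorithm $\Lambda$-GREEDY chooses a permissible server of least price.

Greedy rules with modified objectives appear in [1], and prices for convex costs appear in [8]. The summation below follows [2, Section 4]. The new part is the choice of $\Lambda_i$.

**Lemma 2.2** *Let $P_i(x)=\Lambda_i(x)-x^p$. Suppose that for every load $x$ that server $i$ can reach, $P_i(x)\ge0$ and every bundle $B$ from $S_i$ satisfies*

$$\sum_{w\in B}\bigl(\Lambda_i(x+w)-\Lambda_i(x)\bigr)\le P_i(x)+CW_B^p. \tag{3}$$

*Then $\Lambda$-GREEDY is $C^{1/p}$-competitive.*

*Proof:* Let $\ell_i$ and $\ell_i^*$ be the final online and optimal loads. The prices paid sum to $\sum_i\Lambda_i(\ell_i)$. A job pays at most the current price of its server in the optimal assignment. By convexity, this is at most that server's price at its final load. Group the jobs by their optimal server and apply (3), or use $P_i\ge0$ if the group is empty. This gives

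$$\sum_i\Lambda_i(\ell_i)\le\sum_iP_i(\ell_i)+C\sum_i(\ell_i^*)^p,$$

which says that $\sum_i\ell_i^p\le C\sum_i(\ell_i^*)^p$. □

**Remark 2.1** *Suppose all $\Lambda_i$ are equal and each job has one load on all its permissible servers. Then a least loaded server has least price, so every run of GREEDY is a run of $\Lambda$-GREEDY.*

For unit jobs we charge the highest price that (3) allows. Given $C>0$, define

$$\lambda(Q)=\min_{a\in\{1,2,\dots\}}\frac{Q+Ca^p}{a},\qquad P_0=0,\qquad P_{g+1}=P_g+\lambda(P_g)-\Delta_g. \tag{4}$$

The function $\lambda$ is increasing. Its smallest minimizer $a$ is nondecreasing in $Q$, because the slopes $1/a$ decrease. At $Q=0$ this minimizer is 1.

**Lemma 2.3** *If $P_g\ge0$ for all $g$, then $C\ge\gamma_p^p$. If $C\ge\gamma_p^p$, then $P_g$ is nondecreasing, and hence nonnegative.*

*Proof:* For an admissible sequence, set $Q_0=0$ and

$$Q_{g+1}=(1+1/a_g)Q_g+Ca_g^{p-1}-\Delta_g .$$

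By induction, $Q_g\ge P_g$. Since $q_{g+1}(1+1/a_g)=q_g$, we have

$$q_tQ_t=\sum_{g<t}q_{g+1}\left(Ca_g^{p-1}-\Delta_g\right).$$

Thus $C\ge\gamma_p^p$ if and only if $Q_t\ge0$ for all admissible sequences and all $t$. The first claim follows.

For the second, suppose $g$ is the first index with $P_{g+1}<P_g$. For $j\le g$, let $a_j$ be the smallest minimizer in $\lambda(P_j)$. For $j>g$, let $a_j=a_g$. This sequence is admissible, and $Q_j=P_j$ for $j\le g+1$. For $j\ge g$,

$$Q_{j+2}-Q_{j+1}=(1+1/a_g)(Q_{j+1}-Q_j)-(\Delta_{j+1}-\Delta_j).$$

As $\Delta_j$ is nondecreasing, all these differences are at most $P_{g+1}-P_g<0$. So $Q_t$ is eventually negative, and $C<\gamma_p^p$. □

*Proof of Theorem 1.2(b):* Take $C=\gamma_p^p$, which is finite by Lemma 2.4 below. Set $\Lambda(g)=P_g+g^p$ and interpolate linearly. The increments $\lambda(P_g)$ are nondecreasing by Lemma 2.3, so $\Lambda$ is convex. For a bundle of $a$ unit jobs, (3) reads $a\lambda(P_g)\le P_g+Ca^p$, which holds by (4). Hence GREEDY is $\gamma_p$-competitive.

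If every job has load $s_i$ on server $i$, use $\Lambda_i(x)=s_i^p\Lambda(x/s_i)$. This multiplies both sides of (3) by $s_i^p$, so $\Lambda$-GREEDY is $\gamma_p$-competitive. Lemma 2.1 is the matching lower bound in both cases. □

**Remark 2.2** *For unit jobs, Lemmas 2.1–2.3 apply to any cost $\sum_i f(\ell_i)$ with $f$ convex and increasing, $f(0)=0$, and $f(a)/a\to\infty$. One replaces $x^p$ by $f(x)$ and $a^{p-1}$ by $f(a)/a$, and omits the $p$th roots. So the inputs of Lemma 2.1 are tight for all these costs. This proves the conjecture of [4, Section 5.2].*

### 2.4 Growth in $p$

**Lemma 2.4** *We have $p\le\gamma_p\le\lceil p\rceil+1$.*

*Proof:* The lower bound is implicit in [2, Remark 2.5]. For a direct proof, take $a_g=\lceil(g+1)/p\rceil$. Then $\ln(1+1/a_g)=p/g+O(g^{-2})$, so $q_g=\Theta(g^{-p})$. Both sums in (2) diverge as $t\to\infty$, and the ratio of their terms tends to $p^p$.

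For the upper bound, put $m=\lceil p\rceil+1$ and $C=m^p$. Let $d_a=a^p-(a-1)^p$ and $\theta_a=C(ad_{a+1}-a^p)$. Then $\theta_0=0$, and for $a\ge1$,

$$\theta_{a-1}+Ca^p=Cad_a,\qquad \theta_a+Ca^p=Cad_{a+1}. \tag{5}$$

So the $\theta_a$ increase, and the lines indexed by $a$ and $a+1$ in (4) cross at $\theta_a$. Hence $a$ is a minimizer throughout $[\theta_{a-1},\theta_a]$.

We prove by induction on $a$ that $P_{ma}\ge\theta_a$. Assume $P_{m(a-1)}\ge\theta_{a-1}$, and consider the $m$ steps with $m(a-1)\le g<ma$. Their terms $\Delta_g$ sum to $Cd_a=\lambda(\theta_{a-1})$. In particular, $P_g$ does not decrease in any of these steps.

Suppose $P_{ma}<\theta_a$. Then $a$ is a minimizer in all $m$ steps. With $\eta=1+1/a$, the quantity $Z_g=P_g+Ca^p$ satisfies $Z_{g+1}=\eta Z_g-\Delta_g$. Therefore

$$Z_{ma}\ge\eta^mCad_a-\eta^{m-1}Cd_a=\eta^{m-1}Cad_a\ge\eta^pCad_a\ge Cad_{a+1}.$$

The last step holds because $d_a/a^p$ decreases with $a$. By (5), this contradicts $P_{ma}<\theta_a$. Thus $P_g$ never decreases, and Lemma 2.3 gives $\gamma_p\le m$. □

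### 2.5 The Euclidean Norm

**Lemma 2.5** *We have $4.02<\gamma_2^2\le4.022$.*

*Proof:* For $C>4$, let $\kappa<1$ be the smaller root of $\kappa^2+1=\kappa\sqrt C$, so that $\kappa^2=(C-2-\sqrt{C(C-4)})/2$. Define

$$F_g=\kappa^2\left(g+\frac{1+\kappa^2}2\right)^2,\qquad x_g=\sqrt{F_g/C}.$$

Direct substitution gives $F_{g+1}=F_g+2\sqrt{CF_g}-(2g+1)$. Hence, for every $a>0$,

$$(1+1/a)F_g+Ca-(2g+1)=F_{g+1}+\frac{C(a-x_g)^2}{a}. \tag{6}$$

Table 1 lists the first terms of (4). The minimizer changes from $a$ to $a+1$ at $\theta_a=Ca(a+1)$.

| $g$ | minimizer at $P_{g-1}$ | $P_g$ for $C=4.02$ | $P_g$ for $C=4.022$ |
|---|---|---|---|
| 1 | 1 | 3.0200 | 3.0220 |
| 2 | 1 | 7.0600 | 7.0660 |
| 3 | 1 | 13.1400 | 13.1540 |
| 4 | 2 | 20.7500 | 20.7750 |
| 5 | 2 | 30.1650 | 30.2065 |
| 6 | 3 | 41.2800 | 41.3413 |
| 7 | 3 | 54.1000 | 54.1878 |
| 8 | 4 | 68.7050 | 68.8227 |
| 9 | 4 | 84.9613 | 85.1164 |
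| 10 | 5 | 103.0535 | |
| 11 | 5 | 122.7642 | |
| 12 | 6 | 144.3449 | |
| 13 | 6 | 167.5224 | |

Table 1: The recurrence (4) for $p=2$, rounded to four decimals.

For $C=4.022$ we have $\kappa^2=0.862268\ldots$ and $F_9<85.05<P_9$. By (6), $P_g\ge F_g$ implies $P_{g+1}\ge F_{g+1}$. So all $P_g$ are nonnegative, and $\gamma_2^2\le4.022$.

For $C=4.02$ we have $\kappa^2=0.868225\ldots$ and $F_{13}>168.57$. Thus $E_g=F_g-P_g-C/4$ is positive at $g=13$. For $g\ge13$, use an integer $a$ nearest to $x_g$ in (4) and (6). This gives

$$E_{g+1}\ge(1+1/a)E_g,\qquad\text{where}\quad\frac1a=\frac{\sqrt C}{\kappa g}+O(g^{-2}).$$

Since $\sqrt C/\kappa>2$, the sequence $E_g$ outgrows $F_g=O(g^2)$. So $P_g$ is eventually negative, and Lemma 2.3 gives $\gamma_2^2>4.02$. □

This completes the proof of Theorem 1.2.

## 3 The Lower Bound

We now turn to a general set $S$. By (1) and superadditivity of $e^x-1$, we have $e^{\beta_BW_B}\ge2$. Thus

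$$\beta_B\ge\frac{\ln2}{W_B}\qquad\text{and}\qquad r(v)\le\frac v{\ln2}. \tag{7}$$

**Example 3.1** For $S=(0,\infty)$, bundles of one job give equality in (7), so $c(S)=1/\ln2$. For $S=\{1\}$, we have $r(v)=1/\ln(1+1/a)$ on $[a,a+1)$. Each such interval adds exactly 1 to $h$. Hence $V-2\le h(V)\le V$ and $c(S)=1$. □

The constant $c(S)$ is monotone in $S$ and invariant under scaling. So $1\le c(S)\le1/\ln2$ for every $S$.

Our adversary extends the pairing argument of [2] and the equal-load adversary of Kalyanasundaram and Pruhs [10] to jobs of different loads. To *play* a bundle $B$ of $b$ jobs, it takes a group of $b+1$ servers and releases the jobs one at a time. Each job is permissible on the members of the group that have not yet received a job from this play. Exactly one member receives nothing. That server *retires*: it is never used again, and the offline assignment gives it all of $B$.

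**Theorem 3.1** *For fixed $S$ and $p\to\infty$, every deterministic algorithm has ratio at least $(c(S)-o(1))p$. This holds even if each job has one load, taken from $S$, on all its permissible servers.*

*Proof:* Fix $0<\varepsilon<1$, and choose $V$ with $h(V)>(c(S)-\varepsilon)V$. The function $r$ is nondecreasing, and $r(v)/v$ is bounded. Lower Riemann sums in the variable $\ln v$ therefore give points $0<v_1<\dots<v_{k+1}=V$ and bundles $B_1,\dots,B_k$ with $W_{B_j}\le v_j$ and

$$H:=\sum_{j=1}^k\frac{\ln(v_{j+1}/v_j)}{\beta_j}>(c(S)-\varepsilon)V,\qquad\text{where }\beta_j=\beta_{B_j}.$$

These choices do not depend on $p$. Define

$$y_1=0,\qquad y_{j+1}=y_j+\frac{p\ln(v_{j+1}/v_j)}{\beta_j},$$

so that $y_{k+1}=pH$. Call $[y_j,y_{j+1})$ *zone* $j$. Every job used has load at most $V$. Take $p$ large enough that every zone is longer than $V$.

The adversary maintains classes of servers with equal online load, starting from one class containing all servers. It divides a class whose load is in zone $j$ into groups of $|B_j|+1$ servers, and plays $B_j$ on each group. The servers that do not retire form $|B_j|$ new classes, according to which job they received. A class is left alone once its load reaches $pH$. Each server takes part in a bounded number of plays. So a sufficiently high power of $\prod_j(|B_j|+1)$ is a value of $n$ for which all divisions are exact.

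Follow a uniformly random server. Its history has the same distribution whatever the algorithm does. In zone $j$, it retires or receives any given job of $B_j$, each with probability $1/(|B_j|+1)$. Give the server value $e^{\beta_jx}$ at load $x$, and value 0 once it retires. By (1), a play in zone $j$ preserves the expected value.

The server enters zone $j$ with load in $[y_j,y_j+V]$. If it crosses the zone, it leaves with load in $[y_{j+1},y_{j+1}+V]$. Its conditional probability of crossing is therefore within a factor $e^{\beta_jV}$ of

$$e^{-\beta_j(y_{j+1}-y_j)}=(v_j/v_{j+1})^p.$$

Let $K=\exp(V\sum_j\beta_j)$. The probability of reaching $y_j$ is then within a factor $K$ of $(v_1/v_j)^p$.

The $p$th power of the online cost is thus at least $nK^{-1}(v_1/V)^p(pH)^p$. A server retiring in zone $j$ has offline load at most $v_j$, and a server that never retires has offline load 0. So the $p$th power of the offline cost is at most $nkKv_1^p$. The competitive ratio is at least

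$$(kK^2)^{-1/p}\,\frac{pH}{V}.$$

Since $k$ and $K$ do not depend on $p$, the theorem follows. □

## 4 Loads That Depend on the Job and the Server

### 4.1 The Upper Bound

We prove a slightly stronger statement than Theorem 1.1 needs, in which each server has its own set of loads.

**Theorem 4.1** *Suppose the loads on server $i$ lie in a set $S_i$ known in advance, and let $c=\max_ic(S_i)$. For suitable functions $\Lambda_i$, the algorithm $\Lambda$-GREEDY is $(11p)^{1/p}cp$-competitive.*

Put $C=11p(cp)^p$. We construct the function for one server and drop the index $i$. The continuous counterpart of $\lambda$ is

$$\mu(Q)=\inf_B\ \beta_B\left(Q+CW_B^p\right).$$

This function is concave and nondecreasing. It is continuous on $(0,\infty)$ and grows at most linearly. For all $v,W>0$ we have $(v^p+W^p)/W\ge v^{p-1}$. So (7) gives

$$\mu(Cv^p)\ge C(\ln2)\,v^{p-1}. \tag{8}$$

**Lemma 4.1** *For every $V>0$,*

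$$\int_0^{CV^p}\frac{dQ}{\mu(Q)}\le\frac{p}{p-1}\,cpV.$$

*Proof:* Let $Z$ be a random variable with $\Pr[Z\ge z]=\min\{1,z^{-p}\}$, so that $\mathbf E Z=p/(p-1)$. For each bundle $B$,

$$\frac1{\beta_B}\cdot\frac{v^p}{v^p+W_B^p}\le\frac{\Pr[vZ\ge W_B]}{\beta_B}\le\mathbf E\,r(vZ).$$

The supremum of the left side over $B$ is $Cv^p/\mu(Cv^p)$. Substituting $Q=Cv^p$, we get

$$\int_0^{CV^p}\frac{dQ}{\mu(Q)}\le p\,\mathbf E\int_0^V\frac{r(vZ)}v\,dv=p\,\mathbf E\,h(VZ)\le cpV\,\mathbf EZ.\qquad\square$$

*Proof of Theorem 4.1:* Define $P(x)$ for $x\ge0$ by

$$x=\frac p{p-1}\int_0^{P(x)}\frac{dQ}{\mu(Q)}.$$

The integral converges at 0 by Lemma 4.1. It diverges at infinity because $\mu$ grows at most linearly. Hence $P$ is well defined, continuous and increasing, with $P(0)=0$. For $x>0$,

$$P'(x)=(1-1/p)\,\mu(P(x)).$$

This derivative is nondecreasing, so $\Lambda(x)=P(x)+x^p$ is convex.

Write $P(x)=CV^p$. Lemma 4.1 gives $x\le(p/(p-1))^2cpV$. We have $(p/(p-1))^{p-1}\le e$, $c\ge1$ and $e^2<11\ln2$. Together with (8), these yield

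$$px^{p-1}\le e^2p(cp)^{p-1}V^{p-1}\le\frac{C(\ln2)V^{p-1}}p\le\frac{\mu(P(x))}p.$$

Consequently, for every bundle $B$ and every $x>0$,

$$\Lambda'(x)\le\mu(P(x))\le\beta_B\left(P(x)+CW_B^p\right). \tag{9}$$

Now fix $x\ge0$ and $B$. For $y\ge x$, let

$$G(y)=P(x)+CW_B^p+\Lambda(y)-\Lambda(x).$$

Then $G(y)\ge P(y)+CW_B^p$, so (9) gives $G'\le\beta_BG$ on $(x,\infty)$. Integrating,

$$\Lambda(x+w)-\Lambda(x)=G(x+w)-G(x)\le G(x)\left(e^{\beta_Bw}-1\right).$$

By (1), the right sides for $w\in B$ sum to $G(x)=P(x)+CW_B^p$. This is (3), and Lemma 2.2 completes the proof. □

Theorem 1.1 follows from Theorems 3.1 and 4.1 and Remark 2.1.

### 4.2 The Size of the Constant

Let $w(v)=\sup(S\cap(0,v])$, again with $\sup\emptyset=0$. The following quantity measures the gaps in $S$:

$$\delta(S)=\inf_{V>0}\frac1V\int_0^V\left(1-\frac{w(v)}v\right)dv.$$

**Theorem 4.2** *For every nonempty $S\subseteq(0,\infty)$,*

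$$0.4\,\delta(S)\le\frac1{\ln2}-c(S)\le\frac{\delta(S)}{\ln2}.$$

*Moreover, $c(S)=1$ if and only if $S$ has one element.*

*Proof:* Bundles of one job give $r(v)\ge w(v)/\ln2$, which proves the right inequality.

Let $w=w(v)>0$ and $z=w/v$. If $W_B\le v$, then convexity and (1) give $1\le(v/w)(e^{\beta_Bw}-1)$. Therefore

$$\frac{r(v)}v\le\frac z{\ln(1+z)}\le\frac1{\ln2}-0.4(1-z).$$

The last step holds because $z/\ln(1+z)=\int_0^1(1+z)^u\,du$ is concave, with derivative greater than $0.4$ at $z=1$. The outer inequality is trivial when $w=0$. Averaging over $v$ proves the left inequality.

Example 3.1 covers sets with one element. Otherwise, scale $S$ so that it contains $1$ and some $s>1$. For large $v$, form a bundle from $\lfloor v/s\rfloor$ copies of $s$ and as many ones as fit within $v$. Its sum is $v-\phi(v)$, where $\phi(v)$ is the fractional part of $v\bmod s$. The function $\phi$ has period $s$ and mean at most $1/2$. Here $\beta_B=\Theta(1/v)$, so expanding (1) gives

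$$\frac1{\beta_B}=W_B+\frac{\beta_B}2\sum_{w\in B}w^2+O(1/v)=v-\phi(v)+\frac s2+O(1/v).$$

It follows that $h(V)\ge V+\frac{s-1}2\ln V-O(1)$, so $c(S)>1$. □

**Corollary 4.1** *The supremum of $c(S)$ over sets of $k$ loads is $1/\ln2-\Theta(1/k)$. Its supremum over subsets of $[1,\rho]$ is $1/\ln2-\Theta(1/\rho)$.*

*Proof:* A set of $k$ loads cuts $[0,V]$ into at most $k+1$ intervals. Since $1-w(v)/v\ge(v-w(v))/V$, an interval of length $L$ contributes at least $L^2/(2V)$ to the integral defining $\delta$. By the Cauchy–Schwarz inequality, $\delta(S)\ge1/(2k+2)$. For $S=\{1,4,\dots,k^2\}$ and $V=k^2$, each of the $k$ intervals contributes at most 4. So $\delta(S)\le4/k$.

Now let $S\subseteq[1,\rho]$. If $V\le2\rho$, the points below 1 contribute at least $1/(2\rho)$ to the average. If $V>2\rho$, the points above $\rho$ contribute at least $(V-\rho)^2/(2V^2)\ge1/8$. So $\delta(S)\ge1/(8\rho)$. For $S=[1,\rho]$, taking $V=\rho$ gives $\delta(S)\le1/\rho$. □

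## 5 Conclusions

The constant in the deterministic $\Theta(p)$ bound for load balancing is $c(S)$, for every fixed set $S$ of loads. It ranges from 1 for equal loads to $1/\ln2$ for arbitrary loads. For equal loads, GREEDY is an optimal deterministic algorithm, and its ratio is the number $\gamma_p$ in (2).

For a general set $S$ we have determined only the leading term as $p\to\infty$. The exact value of $R_p(S)$ at a fixed $p$ is left open, even when $S$ has two elements.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.

[2] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proc. 36th IEEE Symposium on Foundations of Computer Science*, 1995.

[3] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026.

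[4] V. Bilò and C. Vinci. The impact of selfish behavior in load balancing games. arXiv:2202.12173, 2022.

[5] S. Borst and D. Kashaev. Improved online load balancing in the two-norm. arXiv:2511.03345, 2025.

[6] I. Caragiannis. Better bounds for online load balancing on unrelated machines. In *Proc. 19th ACM-SIAM Symposium on Discrete Algorithms*, 2008.

[7] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli. Tight bounds for selfish and greedy load balancing. *Algorithmica*, 61, 2011.

[8] Z. Huang and A. Kim. Welfare maximization with production costs: a primal dual approach. In *Proc. 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[9] Z. Huang, K. Patton, P. Yang, and J. Zhao. Online correlated exponential clocks. arXiv:2611.11133, 2026.

[10] B. Kalyanasundaram and K. R. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science*, 233, 2000.

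[11] K. Li, Y. Li, and V. Nagarajan. Tight analysis for online generalized network design with power functions. arXiv:2611.30912, 2026.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[13] S. Suri, C. D. Tóth, and Y. Zhou. Selfish load balancing and atomic congestion games. *Algorithmica*, 47, 2007.
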